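\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cm}{C_{\max}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Reinforcement Learning for Exponential Utility:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{thoppe2026} introduced a two-timescale and a one-timescale Q-learning--style algorithm for exponential utility in discounted Markov decision processes. Their main result is that both converge almost surely under iterate-dependent Markovian sampling. We prove this for both algorithms by one elementary argument, which shows that the limit superior of the error in the Thompson metric is at most the discount factor times itself. The proof uses no differential equation, no Lyapunov function, and no theorem from stochastic approximation. It also removes two hypotheses: timescale separation and Lipschitz continuity of the sampling kernel. We further give a short proof of their two-timescale convergence rate.
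\end{abstract}

\section{Introduction}

Exponential utility is a classical way to account for risk in a Markov decision process (MDP). With discounting, the recursive formulation of \citet{porteus1975} leads to a fixed-point equation $x=F(x)$, where $F$ is a power-law operator on the positive orthant. \citet{thoppe2026} proposed two model-free algorithms for this equation and proved that they converge almost surely.

Their analysis faces a mismatch: $F$ contracts in a logarithmic metric, while the sampled updates are additive. They handle it through limiting ordinary differential equations (ODEs). The two-timescale proof uses a fast and a slow ODE. The one-timescale proof studies a nonlinear ODE using local Lipschitz estimates, the theorems of Brouwer, Nagumo, and Danskin, and a comparison lemma for Dini derivatives. Both proofs then invoke the ODE method for controlled Markov noise. This raises two questions:
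\begin{enumerate}[leftmargin=*]
\item \textit{Does convergence follow directly from the contraction property of $F$?}
\item \textit{Can one argument cover both algorithms?}
\end{enumerate}
The answer to both is yes, because a Thompson ball is a product of intervals, and arithmetic and geometric averaging both preserve intervals. Our \textbf{key contributions} are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{One proof for both algorithms:} Theorem~\ref{thm:main} contains both almost-sure convergence theorems of \citet{thoppe2026}. Beyond basic analysis, its proof uses Banach's fixed-point theorem, the convergence of $L^2$-bounded martingales, and the fact that an irreducible aperiodic stochastic matrix has a positive power.
\item \textbf{Fewer hypotheses:} The ratio of the two stepsizes is unrestricted, and the sampling kernel need only be continuous in the iterate.
\item \textbf{Finite-time analysis:} A single induction recovers the two-timescale rate under i.i.d.\ sampling (Theorem~\ref{thm:rate}).
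\end{itemize}

\paragraph{Related work.}
The operators, their structural properties, the algorithms, and the invariant box used below are due to \citet{thoppe2026}. The closest later work is \citet{naskar2026}, which bounds the expected error of both algorithms for a fixed behavior policy and particular stepsizes. Its one-timescale analysis combines a pseudo-contraction of the relative error with a Moreau-envelope Lyapunov function. We need neither tool.

Studying Q-learning one coordinate at a time, without an ODE, goes back to \citet{tsitsiklis1994} and \citet{jaakkola1994}; \citet{regehr2021} give an elementary account based on action replay. Our argument descends from Tsitsiklis's shrinking boxes. Indeed, his theorem on weighted-norm pseudo-contractions, combined with the estimate of \citet{naskar2026}, offers another route to the one-timescale result. That route needs a change of norm and the full proof of his theorem. It also assumes that each coordinate receives an infinite total stepsize, which here has to be proved. We keep the original metric and replace the induction over boxes by one limit superior. Working with upper and lower limits is a familiar device for monotone schemes \citep{barles1991}.

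The auxiliary tools are also standard. Lemma~\ref{lem:avg} is a folklore fact about weighted averages. Lemma~\ref{lem:visits} is related to the visit-frequency bound that \citet{perkins2012} obtain from stochastic approximation with controlled Markov noise. We prove it by conditioning a fixed number of steps back, as is common in finite-time analyses \citep{srikant2019}. The rate proof subtracts an averaged noise sequence as in \citet{tsitsiklis1994} and uses an induction in the style of \citet{chung1954}.

\section{Discounted MDPs and the exponential-utility operator}
\label{sec:setup}

Fix an MDP with finite state and action spaces $\cS$ and $\cA$, transition kernel $\cP$, reward function $r$, and discount factor $\gamma\in(0,1)$. Let $\cI=\cS\times\cA$, and let $\lambda>0$ be the risk parameter, written $\theta/\gamma$ in the algorithms of \citet{thoppe2026}. Inequalities, logarithms, and exponentials of vectors are coordinatewise. For $x\in(0,\infty)^{\cI}$ and $i\in\cI$, put
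\[
f(x,i,s')=e^{-\lambda r(i)}\min_{a'}x(s',a')^\gamma,
\qquad
F(x)(i)=\sum_{s'}\cP(s'|i)\,f(x,i,s').
\]
For a stationary policy $\pi$, define $F_\pi$ in the same way, with the minimum replaced by $\sum_{a'}\pi(a'|s')x(s',a')^\gamma$. The Thompson metric is $d(x,y)=\|\ln x-\ln y\|_\infty$.

\begin{proposition}[\textbf{\textit{Contraction}}]
\label{prop:contract}
The maps $F$ and $F_\pi$ are $\gamma$-contractions for $d$. They have unique fixed points $x^*$ and $\bar x_\pi$ in $(0,\infty)^{\cI}$.
\end{proposition}

In Q-value coordinates, $F$ becomes the sup-norm contraction $TQ=-\lambda^{-1}\ln F(e^{-\lambda Q})$, whose fixed point is $Q^*=-\lambda^{-1}\ln x^*$.

The next result of \citet{thoppe2026} explains the interest in $x^*$; the convergence proofs do not use it. Let $X_\pi(i)=\bE_i^\pi\exp(-\lambda\sum_{t\ge0}\gamma^t r(i_t))$, where $(i_t)$ is the state-action chain that starts at $i$ and then follows $\pi$. Let $\pi^*$ choose a minimizer of $x^*(s,\cdot)$ at each state $s$.

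\begin{proposition}[\textbf{\textit{Optimality}}]
\label{prop:opt}
Every stationary policy $\pi$ satisfies $X_\pi\le\bar x_\pi$ and $x^*=\bar x_{\pi^*}\le\bar x_\pi$.
\end{proposition}

\section{The two model-free algorithms in a common form}

At time $n$, the learner observes a pair $i_n=(s_n,a_n)$ and a next state $s_{n+1}$. Let $e_i$ denote the $i$-th basis vector, and let $\alpha_n,\beta_n\in[0,1]$ be deterministic stepsizes. Both algorithms contain the recursion
\begin{equation}
\label{e:g}
g_{n+1}=g_n+\beta_n e_{i_n}\bigl[f(x_n,i_n,s_{n+1})-g_n(i_n)\bigr].
\end{equation}
They differ in how $x_n$ is formed.

\subsection{Two-timescale algorithm}
Here $x_n=e^{-\lambda Q_n}$ and $Q_{n+1}=Q_n+\alpha_n[-\lambda^{-1}\ln g_n-Q_n]$. Equivalently,
\begin{equation}
\label{e:x}
\ln x_{n+1}=(1-\alpha_n)\ln x_n+\alpha_n\ln g_n .
\end{equation}

\subsection{One-timescale algorithm}
Here $x_n=g_n$ and $\alpha_n=\beta_n$, so that \eqref{e:g} is the entire algorithm.

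\section{Almost-sure Convergence and Convergence Rates}

Fix any $\Cm\ge\|r\|_\infty/(1-\gamma)$, and set $J=[e^{-\lambda\Cm},e^{\lambda\Cm}]$ and $\cK=J^{\cI}$.

\subsection{Convergence of both fixed-point methods}

Let $\cF_n=\sigma(x_0,g_0,i_0,\dots,i_n)$. Both $x_n$ and $g_n$ are $\cF_n$-measurable.

\begin{assumption}[\textbf{\textit{Controlled Markovian sampling}}]
\label{ass}
There are irreducible aperiodic stochastic matrices $K_x$ on $\cI$, continuous in $x\in\cK$, such that
\[
\bP(i_{n+1}=j\mid\cF_n)=K_{x_n}(i_n,j)
\qquad\text{and}\qquad
\bP(s_{n+1}=s'\mid\cF_n)=\cP(s'|i_n).
\]
\end{assumption}

\begin{theorem}[\textbf{\textit{Asymptotic convergence}}]
\label{thm:main}
Suppose that Assumption~\ref{ass} holds, that $x_0,g_0\in\cK$, and that
\[
\sum_n\alpha_n=\sum_n\beta_n=\infty,\qquad \sum_n\beta_n^2<\infty,\qquad \alpha_n\to0 .
\]
Then, for either algorithm, $x_n\to x^*$ and $g_n\to x^*$ almost surely. In particular, the two-timescale iterates almost surely satisfy
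\[
Q_n\to Q^*\qquad\text{and}\qquad \|-\lambda^{-1}\ln g_n-TQ_n\|_\infty\to0 .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains both asymptotic convergence theorems in \citet[Section~4]{thoppe2026}. For $\Cm=\|r\|_\infty/(1-\gamma)$, the initial conditions are theirs, and their stepsize conditions imply ours. Their kernels are irreducible and continuous in the iterate, and their uniform ergodicity condition forces aperiodicity. We do not need their conditions $\alpha_n/\beta_n\to0$ and $\sum_n\alpha_n^2<\infty$ for two timescales, or their Lipschitz condition for one timescale.

For two timescales, they impose $\alpha_n,\beta_n\le1$ in their stability lemma; without it, $\ln g_n$ can be undefined. We too need it only to keep the iterates in $\cK$, since it is automatic for large $n$.
\end{remark}

\subsection{Rate of the two-timescale method}

In the generative-model setting, $i_n$ is drawn independently of the past from a distribution $\nu$ with $\mu:=\min_i\nu(i)>0$. The next state in \eqref{e:g} is a fresh sample from $\cP(\cdot|i_n)$.

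\begin{theorem}[\textbf{\textit{Finite-time rate}}]
\label{thm:rate}
Run the two-timescale algorithm in this setting from $x_0,g_0\in\cK$, with $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$, where $0<\beta<\alpha<1$. Then there is a constant $C$ such that, for all $n\ge0$,
\[
\bE\|g_n-e^{-\lambda TQ_n}\|_\infty\le C\sqrt{\beta_n}
\qquad\text{and}\qquad
\bE\|Q_n-Q^*\|_\infty\le C\sqrt{\beta_n}.
\]
\end{theorem}

These are the rates stated by \citet{thoppe2026} for $\beta>1/2$. We do not reproduce their formulas for the constants.

\section{Outline of the Proofs}

\subsection{Asymptotic analysis}
Let $\Delta=\limsup_n d(x_n,x^*)$, which is finite because the iterates stay in $\cK$. By contraction, the limit points of $F(x_n)(i)$ lie between $e^{-\gamma\Delta}x^*(i)$ and $e^{\gamma\Delta}x^*(i)$. Up to a vanishing error, $g_n(i)$ is a running average of these values, so its limit points lie in the same interval. The same then holds for $x_n(i)$, which is either $g_n(i)$ or a running geometric average of it. Hence $\Delta\le\gamma\Delta$.

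The noise is averaged before any logarithm is taken, so the mismatch between the update and the metric plays no role. The sampling chain only has to give each coordinate an infinite total stepsize, and its stationary distribution never appears. Appendices~\ref{app:stab} and~\ref{app:conv} give the complete proof.

\subsection{Finite-time analysis}
We subtract from $g_n$ an averaged noise sequence of size $O(\sqrt{\beta_n})$. The remaining tracking error and the error of $x_n$ then obey two linear inequalities in expectation, which we solve together by induction in Appendix~\ref{app:rate}.

\section{Conclusions}
The almost-sure convergence of both exponential-utility algorithms follows from the Thompson contraction and scalar averaging. Timescale separation is unnecessary for convergence, and we use it only to derive the rate.

\appendix

\section{Structural Properties of the Operators}

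These two proofs are included for completeness. They follow \citet{thoppe2026}, except that a one-step comparison replaces the iteration of $F_\pi$ in the second.

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
If $x\le cy$, then $F(x)\le c^\gamma F(y)$ by definition, and likewise for $F_\pi$. Taking $c=e^{d(x,y)}$, and then exchanging $x$ and $y$, proves the contraction. The logarithm is an isometry onto $(\mathbb R^{\cI},\|\cdot\|_\infty)$, so Banach's theorem applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Suppose $0<u\le F_\pi(u)$, and let $c=\max_i u(i)/\bar x_\pi(i)$. Then $u\le F_\pi(u)\le c^\gamma\bar x_\pi$, so $c\le c^\gamma$ and therefore $u\le\bar x_\pi$. This applies to $u=x^*$, because $F\le F_\pi$. It also applies to $u=X_\pi$. Indeed, $Z=\exp(-\lambda\sum_{t\ge1}\gamma^{t-1}r(i_t))$ has conditional mean $X_\pi(i_1)$ given $i_1$, so Jensen's inequality gives
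\[
X_\pi(i)=e^{-\lambda r(i)}\bE_i^\pi[Z^\gamma]\le e^{-\lambda r(i)}\bE_i^\pi[X_\pi(i_1)^\gamma]=F_\pi(X_\pi)(i).
\]
Finally, $F_{\pi^*}(x^*)=F(x^*)=x^*$, so $\bar x_{\pi^*}=x^*$.
\end{proof}

\section{Analysis for Both Fixed-Point Methods}

Below, $C$ denotes a deterministic constant that does not depend on $n$ and may change from line to line.

\subsection{Stability}
\label{app:stab}

On $\cK$, the metric $d$ and the sup-norm distance are within constant factors of each other.

\begin{lemma}
\label{lem:stab}
For all $n$, we have $x_n,g_n,F(x_n)\in\cK$, $f(x_n,\cdot,\cdot)\in J$, and $\|x_{n+1}-x_n\|_\infty\le C\alpha_n$.
\end{lemma}

\begin{proof}
If $x\in\cK$, then $|\ln f(x,i,s')|\le\lambda\|r\|_\infty+\gamma\lambda\Cm\le\lambda\Cm$. Hence $f(x,i,s')\in J$ and $F(x)\in\cK$. By induction, each updated coordinate is a weighted arithmetic or geometric mean of two points of $J$, and so lies in $J$. The last claim follows from \eqref{e:g} for one timescale and from \eqref{e:x} for two.
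\end{proof}

\subsection{Asymptotic Convergence}
\label{app:conv}

The first lemma is deterministic.

\begin{lemma}[Averaging]
\label{lem:avg}
Let real sequences satisfy $u_{n+1}=(1-b_n)u_n+b_nv_n+w_n$, where $b_n\in[0,1]$, $\sum_nb_n=\infty$, and $\sum_nw_n$ converges. Then
\[
\liminf_n v_n\le\liminf_n u_n\le\limsup_n u_n\le\limsup_n v_n .
\]
\end{lemma}

\begin{proof}
Adding the null sequence $\sum_{k\ge n}w_k$ to both $u_n$ and $v_n$ reduces the claim to the case $w_n\equiv0$. If $c>\limsup_n v_n$, then $(u_{n+1}-c)^+\le(1-b_n)(u_n-c)^+$ for large $n$. Since $\sum_nb_n=\infty$, we get $(u_n-c)^+\to0$. Changing signs gives the lower bound.
\end{proof}

We use martingale convergence in the following form. Let $L\ge1$, let the variables $Y_n$ be uniformly bounded and $\cF_{n+L}$-measurable, and let $(c_n)$ be deterministic and square-summable. Then
\begin{equation}
\label{e:mart}
\sum_n c_n\bigl(Y_n-\bE[Y_n\mid\cF_n]\bigr)\quad\text{converges almost surely},
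\end{equation}
because the partial sums over each residue class of $n$ modulo $L$ form an $L^2$-bounded martingale.

\begin{lemma}[Visits]
\label{lem:visits}
Under the hypotheses of Theorem~\ref{thm:main}, $\sum_n\beta_n\ind{i_n=i}=\infty$ almost surely for every $i\in\cI$.
\end{lemma}

\begin{proof}
The sets $\{x\in\cK: K_x^\ell>0\text{ entrywise}\}$ are relatively open, increase with $\ell$, and cover $\cK$. By compactness, there are $L\ge1$ and $\delta>0$ such that all entries of $K_x^L$ are at least $\delta$ for all $x\in\cK$.

Write $o(1)$ for a term bounded in absolute value by a deterministic null sequence. We claim that, for each fixed $\ell\ge0$,
\[
\bP(i_{n+\ell}=i\mid\cF_n)=K_{x_n}^\ell(i_n,i)+o(1).
\]
This is trivial for $\ell=0$. Lemma~\ref{lem:stab} and uniform continuity give $K^\ell_{x_{n+1}}=K^\ell_{x_n}+o(1)$. Hence the claim for $\ell$, applied at time $n+1$, yields
\[
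\bP(i_{n+1+\ell}=i\mid\cF_n)
=\bE\bigl[K^\ell_{x_n}(i_{n+1},i)\mid\cF_n\bigr]+o(1)
=K^{\ell+1}_{x_n}(i_n,i)+o(1),
\]
which is the claim for $\ell+1$.

Thus $Y_n=\ind{i_{n+L}=i}$ satisfies $\bE[Y_n\mid\cF_n]\ge\delta/2$ for large $n$, and so $\sum_n\beta_{n+L}\bE[Y_n\mid\cF_n]=\infty$. By \eqref{e:mart}, $\sum_n\beta_{n+L}Y_n=\infty$ almost surely.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For $i\in\cI$, put $b_n=\beta_n\ind{i_n=i}$. Coordinate $i$ of \eqref{e:g} reads
\begin{equation}
\label{e:coord}
g_{n+1}(i)=(1-b_n)g_n(i)+b_nF(x_n)(i)+w_n,
\qquad w_n=b_n\bigl[f(x_n,i,s_{n+1})-F(x_n)(i)\bigr].
\end{equation}
Almost surely, $\sum_nb_n=\infty$ by Lemma~\ref{lem:visits}, and $\sum_nw_n$ converges by \eqref{e:mart} with $L=1$, $c_n=\beta_n$, and $Y_n=\ind{i_n=i}f(x_n,i,s_{n+1})$. Fix a sample path on which both statements hold for every $i$.

Let $\Delta=\limsup_n d(x_n,x^*)$, which is finite by Lemma~\ref{lem:stab}. Since $d(F(x_n),x^*)\le\gamma d(x_n,x^*)$, all limit points of $F(x_n)(i)$ lie in
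\[
J_i=\bigl[e^{-\gamma\Delta}x^*(i),\ e^{\gamma\Delta}x^*(i)\bigr].
\]
By Lemma~\ref{lem:avg} applied to \eqref{e:coord}, so do all limit points of $g_n(i)$. The same holds for $x_n(i)$: with one timescale $x_n=g_n$, and with two we apply Lemma~\ref{lem:avg} to \eqref{e:x}. As $\cI$ is finite, this gives $\Delta\le\gamma\Delta$.

Hence $\Delta=0$ and $J_i=\{x^*(i)\}$, so $x_n\to x^*$ and $g_n\to x^*$. By continuity, $Q_n$, $TQ_n$, and $-\lambda^{-1}\ln g_n$ all tend to $Q^*$.
\end{proof}

\subsection{Convergence Rates}
\label{app:rate}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
Lemma~\ref{lem:stab} is pathwise, so it still applies. The stepsizes satisfy
\begin{equation}
\label{e:steps}
\sqrt{\beta_{n+1}/\beta_n}\ge\beta_{n+1}/\beta_n\ge1-1/n,\qquad 1/n=o(\alpha_n),\qquad\alpha_n=o(\beta_n).
\end{equation}

\medskip\noindent\textbf{Step 1: Average the noise.}
With $D=\operatorname{diag}(\nu)$, write \eqref{e:g} as
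\[
g_{n+1}=g_n+\beta_nD[F(x_n)-g_n]+\beta_n\xi_n,
\]
where $\xi_n$ is uniformly bounded and has mean zero given the history before step $n$. Let $W_0=0$ and $W_{n+1}=(I-\beta_nD)W_n+\beta_n\xi_n$. Then $m_n=\bE\|W_n\|_2^2$ satisfies $m_{n+1}\le(1-\mu\beta_n)m_n+C\beta_n^2$. If $m_n\le M\beta_n$ with $M\ge2C/\mu$, then $m_{n+1}\le(1-\mu\beta_n/2)M\beta_n$. By \eqref{e:steps}, this is at most $M\beta_{n+1}$ beyond an index that does not depend on $M$. Taking $M$ large gives $m_n=O(\beta_n)$.

\medskip\noindent\textbf{Step 2: Derive the error recursions.}
Let $y_n=g_n-W_n-F(x_n)$, and set
\[
u_n=\bE\|y_n\|_\infty,\qquad v_n=\bE\,d(x_n,x^*),\qquad \tau_n=\bE\,d(g_n,F(x_n)).
\]
We have $y_{n+1}=(I-\beta_nD)y_n+F(x_n)-F(x_{n+1})$. By contraction and \eqref{e:x},
\[
d(F(x_{n+1}),F(x_n))\le\alpha_nd(g_n,x_n)\le\alpha_n\bigl[d(g_n,F(x_n))+2d(x_n,x^*)\bigr].
\]
Together with Step~1, this gives a constant $c>0$ such that
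\[
\tau_n\le c\,(u_n+\sqrt{\beta_n}),\qquad
u_{n+1}\le(1-\mu\beta_n)u_n+c\,\alpha_n(\tau_n+v_n).
\]
Also, \eqref{e:x} and the bound $d(g_n,x^*)\le d(g_n,F(x_n))+\gamma d(x_n,x^*)$ give
\[
v_{n+1}\le\bigl(1-(1-\gamma)\alpha_n\bigr)v_n+\alpha_n\tau_n .
\]

\medskip\noindent\textbf{Step 3: Solve them together.}
Let $B=4c/(1-\gamma)$ and $M\ge1$, and suppose that
\begin{equation}
\label{e:ind}
u_n\le M\sqrt{\beta_n},\qquad v_n\le BM\sqrt{\beta_n}.
\end{equation}
Then $\tau_n\le2cM\sqrt{\beta_n}$, and hence
\[
u_{n+1}\le\bigl[1-\mu\beta_n+c(2c+B)\alpha_n\bigr]M\sqrt{\beta_n},
\qquad
v_{n+1}\le\bigl[1-\tfrac12(1-\gamma)\alpha_n\bigr]BM\sqrt{\beta_n}.
\]
By \eqref{e:steps}, both brackets are at most $\sqrt{\beta_{n+1}/\beta_n}$ for all $n\ge N$, where $N$ does not depend on $M$. Choose $M$ so that \eqref{e:ind} holds for $n\le N$. It then holds for all $n$. The theorem follows because $\bE\|Q_n-Q^*\|_\infty=v_n/\lambda$ and $\bE\|g_n-e^{-\lambda TQ_n}\|_\infty=\bE\|g_n-F(x_n)\|_\infty\le C\tau_n$.
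\end{proof}

\end{document}
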